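\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pm}{\mathcal{P}}
\newcommand{\Unif}{\mathcal{U}([0,1])}
\newcommand{\one}{\mathbf{1}}
\newcommand{\KL}{\mathrm{KL}}

\title{Chained PIT Values and Exact Tests of Calibration\\ for Probability Forecast Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
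We study how to test the calibration of successive probability forecasts of a single observation in a Borel space. Wilkinson and Ferro convert each forecast revision into a randomised `synthetic' PIT value, and prove that auto-calibration makes these values independent and uniform. We prove that the same is true when the revisions are composed in arbitrary groups. For one construction of the resulting `chained' PIT values, uniformity alone is equivalent to auto-calibration. Other constructions need no randomisation when the forecasts are continuous. Every exact test of auto-calibration is a chained PIT test, and we obtain a formula for the greatest power of an exact test against any alternative. In the two Gaussian examples of Wilkinson and Ferro, no test of their synthetic PIT values is consistent. Explicit, non-randomised chained tests are consistent in both, at rates that no valid test can improve.
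\end{abstract}

\section{Introduction}
A forecaster who is waiting for an observation, $Y$, will often publish several probability forecasts for it, $\mu_1,\ldots,\mu_n$, each one replacing the last. This is called a \textit{fixed-event} sequence. It is \textit{auto-calibrated} if every $\mu_i$ is the conditional distribution of $Y$ given $\mu_1,\ldots,\mu_i$. This hypothesis says nothing about how quickly information reaches the forecaster, so it is highly composite. We shall call a test of it \textit{exact} if the probability of rejection is the same under every auto-calibrated law.

The assessment of fixed-event sequences through their revisions goes back at least to Nordhaus \cite{Nor}, who treats point forecasts. Augenblick and Rabin \cite{AR}, and Foster and Stine \cite{FS}, compare the squared revisions of a probability with their expected total under the martingale property. In \cite{Vov}, Vovk tests evolving forecasts on a finite space by betting against them, and shows that betting produces all test martingales. Clerico \cite{Cle} proves a complete class theorem for e-processes under finitely many conditional moment constraints. Thresholding a bettor's capital bounds the probability of false rejection, but does not in general give an exact test.

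In \cite{WF}, Wilkinson and Ferro obtain exact tests. They draw a point from $\mu_{i+1}$ and calculate its probability integral transform (PIT) under $\mu_i$. Their main result, Proposition 4.4 of \cite{WF}, says that forecasts of a real observation are auto-calibrated precisely when each such synthetic PIT value is uniform and independent of $\mu_1,\ldots,\mu_i$. What they propose to test is a consequence of this, namely that the values are i.i.d.\ uniform, and their Proposition 4.5 extends that consequence to Borel spaces. They show by example that it is weaker than auto-calibration, and they leave open whether revisions can be tested without auxiliary random variables. They do not study power.

In this paper, we compose the revisions instead of sampling from each one separately. Any partition of the $n$ revisions then gives i.i.d.\ uniform `chained' PIT values, with the partition into singletons giving those of \cite{WF}. For a suitable form of the PIT we obtain a converse which requires only marginal uniformity (Theorem \ref{main}). The partition with one block needs no auxiliary variables when the last PIT is continuous, which answers the question above. It also accounts for \textit{every} exact test (Theorem \ref{complete}), and this leads to a Neyman--Pearson lemma for exact tests against arbitrary alternatives (Theorem \ref{NP}).

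The gain in power can be as large as possible. Unchained values accumulate the errors in the revisions quadratically, whereas a chained value accumulates them linearly (Theorem \ref{power}). For the forecaster in \cite{WF} who smooths their forecasts, and for the one who overstates their uncertainty, every test of the synthetic PIT values has power bounded away from $1$, however long the sequence. If these faults shrink with $n$ then the power tends to the size. Chained tests have power tending to $1$ whenever the faults are of larger order than $n^{-1/2}$ and $1/\log n$ respectively, and both rates are optimal among all valid tests.

Several of our tools have precedents. Using a conditional rejection probability as the level of the next stage is the principle of M\"uller and Sch\"afer \cite{MS}, developed further by Koning and van Meer \cite{KM}. Brannath, Posch and Bauer \cite{BPB} calculate p-values for adaptive trials by a backward recursion. Chaining applies these ideas with the next forecast supplying the conditional rejection probability. For independent data under moment constraints, statistics with constant expectation are described by Hoeffding \cite{Hoe}, and symmetric exact tests of a mean are described in \cite{LOO}. Zhang, Ramdas and Wang \cite{ZRW} determine when non-trivial exact p-values exist for hypotheses that are polytopes.

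Section \ref{revisions} sets out our notation and a general notion of revision. Chained PIT values are introduced in section \ref{chained}, exact tests are classified in section \ref{exact}, and section \ref{comparison} compares the power of chained and unchained values. Section \ref{examples} treats the Gaussian examples and section \ref{discussion} discusses limitations. Throughout, $\alpha\in(0,1)$ is fixed.

\section{Fixed-event sequences and their revisions}\label{revisions}
In this section we recall the martingale form of auto-calibration, and widen the definition of a revision given in \cite{WF}.

Let $(S,\mathcal{S})$ be a Borel space and let $\Pm$ be the Borel space of probability measures on it. We call the random element $(\mu_1,\ldots,\mu_n,Y)$ of $\Pm^n\times S$ the \textit{record}, and write
\[
\mu_{n+1}=\delta_Y,\qquad \F_i=\sigma(\mu_1,\ldots,\mu_i),\qquad \bar\mu_i=\E[\mu_{i+1}|\F_i].
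\]
The record, or its law, is auto-calibrated if $\mu_i=\mathcal{L}(Y|\F_i)$ for all $i\le n$. The following consequence of the Tower Law is part of Proposition 2.4 of \cite{WF}.

\begin{proposition}\label{equiv}
The following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item the record is auto-calibrated;
\item $\bar\mu_i=\mu_i$ almost surely for all $i\le n$;
\item there is a filtration $(\Psi_i)$ such that $\mu_i=\mathcal{L}(Y|\Psi_i)$ for all $i\le n$.
\end{enumerate}
\end{proposition}

A \textit{stage-$i$ function} is a measurable real function on $\Pm^i\times S$. We suppress its first $i$ arguments, writing $h(x)$ for $h(\mu_1,\ldots,\mu_i,x)$ and $\nu h$ for $\int h(x)\,\nu(dx)$. By a monotone-class argument, every bounded stage-$i$ function satisfies
\begin{equation}\label{basic}
\E[\mu_{i+1}h|\F_i]=\bar\mu_i h,
\end{equation}
whatever the law of the record. We shall also use the standard fact that a density of one $\F_i$-measurable random finite measure with respect to another can be chosen to be a stage-$i$ function. (Take a limit of ratios along refining finite partitions that generate $\mathcal{S}$.)

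By a distribution function on $[0,1]$ we mean a non-decreasing, right-continuous $R:[0,1]\to[0,1]$ with $R(1)=1$. Its quantile function $R^{-1}(u)=\min\{t\in[0,1]:R(t)\ge u\}$ satisfies
\begin{equation}\label{galois}
R^{-1}(u)\le t\iff u\le R(t)\qquad\text{for all } t,u\in[0,1].
\end{equation}

\begin{definition}
A \textit{PIT rule} is a sequence of measurable functions $H_i:\Pm^i\times S\times[0,1]\to[0,1]$, $i\le n$, such that, for all values of the forecasts, each $H_i(x,\cdot)$ is a distribution function on $[0,1]$ and
\begin{equation}\label{rule}
\mu_iH_i(\cdot,t)=t\qquad\text{for all } t\in[0,1].
\end{equation}
Its $i$th \textit{revision} is the distribution function $R_i(t)=\mu_{i+1}H_i(\cdot,t)$.
\end{definition}

Thus $H_i$ is a Markov kernel, chosen in the light of $\mu_1,\ldots,\mu_i$, which carries $\mu_i$ to $\Unif$.

The simplest rules come from scores. Let $g_i$ be a stage-$i$ function, let $F_i$ be its distribution function under $\mu_i$, and put
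\begin{equation}\label{score}
H_i(x,t)=\int_0^1\one\big\{(1-w)F_i(g_i(x)-)+wF_i(g_i(x))\le t\big\}\,dw.
\end{equation}
Condition (\ref{rule}) is then the familiar uniformity of the randomised PIT (see Lemma 3.3 of \cite{WF}). We call this the \textit{score rule} for $g_1,\ldots,g_n$. For $S=\mathbb{R}$ and $g_i(x)=x$, its revisions are those of section 5 of \cite{WF}.

\section{Chained PIT values}\label{chained}
In this section we show that composing revisions preserves exact uniformity, and that uniformity can be made to characterise auto-calibration.

\begin{definition}
Fix a PIT rule and a partition $\Pi$ of $\{1,\ldots,n\}$. Let $U_B$, $B\in\Pi$, be i.i.d.\ $\Unif$ and independent of the record. For a block $B=\{i_1<\ldots<i_r\}$, let
\[
C_B=R_{i_r}\circ\cdots\circ R_{i_1},\qquad W_B=R_{i_1}^{-1}\circ\cdots\circ R_{i_r}^{-1}(U_B).
\]
We call $W_B$ the \textit{chained PIT value} of $B$. We omit the subscript when $B=\{1,\ldots,n\}$, and we call $Z_i=W_{\{i\}}$, $i\le n$, the \textit{unchained} values.
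\end{definition}

Repeated use of (\ref{galois}) gives
\begin{equation}\label{inverse}
W_B\le t\iff U_B\le C_B(t).
\end{equation}
Given the record, the unchained values are independent draws from $R_1,\ldots,R_n$. For the scores $g_i(x)=x$ and $g_i(x)=g(\mu_i,x)$, they therefore have the same conditional law as the synthetic PIT values in Propositions 4.4 and 4.5 of \cite{WF}.

\begin{theorem}\label{main}
Consider the following statements:
\begin{enumerate}[label=(\roman*)]
\item the record is auto-calibrated;
\item the values $W_B$, $B\in\Pi$, are i.i.d.\ $\Unif$, and each $W_B$ is independent of $\F_{\min B}$;
\item each $W_B$, $B\in\Pi$, has distribution $\Unif$.
\end{enumerate}
For every PIT rule and every partition, {\normalfont(i)} $\Rightarrow$ {\normalfont(ii)} $\Rightarrow$ {\normalfont(iii)}. There is a PIT rule $H^*$, depending only on $S$ and $n$, for which the three statements are equivalent for every partition.
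\end{theorem}

\begin{proof}
(i) $\Rightarrow$ (ii):\, Fix $t_B\in[0,1]$ for each block. Let $K_1^B=t_B$, and let $K_{i+1}^B$ be $R_i(K_i^B)$ if $i\in B$ and $K_i^B$ otherwise. Then $K_i^B$ is $\F_i$-measurable and $K_{n+1}^B=C_B(t_B)$. Since $H_i(\cdot,K_i^B)$ is a stage-$i$ function, (\ref{basic}), Proposition \ref{equiv} and (\ref{rule}) give
\[
\E[R_i(K_i^B)|\F_i]=\mu_iH_i(\cdot,K_i^B)=K_i^B.
\]
So each $K^B$ is a martingale. Only one of these martingales moves at each step, so their product is a martingale too. By (\ref{inverse}),
\[
\Prob(W_B\le t_B\text{ for all }B\in\Pi)=\E\Big[\prod_BK_{n+1}^B\Big]=\prod_Bt_B.
\]
In the same way, $\Prob(W_B\le t_B|\F_{\min B})=K^B_{\min B}=t_B$.

(ii) $\Rightarrow$ (iii) is trivial.

(iii) $\Rightarrow$ (i) for $H^*$:\, For each $i$, let $\{A_{ij}:j\ge1\}$ be a countable $\pi$-system generating the $\sigma$-algebra of $\Pm^i\times S$, and define stage-$i$ functions $a_{ij}=\one_{A_{ij}}-\mu_i\one_{A_{ij}}$. Choose non-empty open intervals $I_{ij}\subset(0,1)$, disjoint for distinct pairs $(i,j)$, and let $\tau_{ij}(t)$ be the distance from $t$ to the complement of $I_{ij}$. Put
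\[
H_i^*(x,t)=t+\sum_j\tau_{ij}(t)\,a_{ij}(x).
\]
As $|a_{ij}|\le1$, the sum is $1$-Lipschitz in $t$. It vanishes at $t=0$ and $t=1$, and its $\mu_i$-integral is $0$. So $H^*$ is a PIT rule.

The revision $R_i$ maps the closure of $I_{ij}$ into itself, and every other revision fixes each point of that closure. Hence, if $i\in B$ and $t\in I_{ij}$, then $C_B(t)=R_i(t)$ and
\[
\Prob(W_B\le t)=t+\tau_{ij}(t)\,\E[\mu_{i+1}a_{ij}].
\]
By (iii), the probability measures $A\mapsto\E[\mu_{i+1}\one_A]$ and $A\mapsto\E[\mu_i\one_A]$ on $\Pm^i\times S$ agree on every $A_{ij}$, and so they are equal. Evaluating them on product sets gives $\bar\mu_i=\mu_i$. This holds for every $i$, so (i) follows from Proposition \ref{equiv}.
\end{proof}

With the rule $H^*$, the distribution of the single number $W$ decides whether the whole sequence is auto-calibrated. In particular, miscalibration cannot be concealed behind i.i.d.\ uniform values, as it is in Example 6.3 of \cite{WF}.

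For a score rule with $F_n$ continuous, $R_n$ is the distribution function of a point mass, and so
\begin{equation}\label{nonrandom}
W=R_1^{-1}\circ\cdots\circ R_{n-1}^{-1}\big(F_n(g_n(Y))\big).
\end{equation}
This is an exact p-value calculated from the revisions with no auxiliary variables: the PIT value of the last forecast is passed back through the sequence. The scores matter here. If $g_i(x)=x$ and the $F_i$ are continuous and strictly increasing then (\ref{nonrandom}) collapses to $F_1(Y)$, whereas the scores in section \ref{examples} make use of every forecast.

\begin{remark}
Some randomisation is unavoidable in the converse. Let $S=\mathbb{R}$ and consider only records with atomless forecasts. Suppose a function $T$ of the record is uniform under every auto-calibrated law. Take two such laws, $P$ and $P'$, with different constant first forecasts. Then $T$ is also uniform under
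\[
\tfrac12P(\,\cdot\,|T\le\tfrac12)+\tfrac12P'(\,\cdot\,|T>\tfrac12).
\]
If this mixture were auto-calibrated then, by conditioning on $\mu_1$, so would be $P(\,\cdot\,|T\le\frac12)$. But $T$ is not uniform under that law.
\end{remark}

\section{Exact tests}\label{exact}
In this section we prove that chaining produces all exact tests, and we find the greatest power that they can achieve.

A \textit{test} is a measurable $\varphi:\Pm^n\times S\to[0,1]$, giving the probability of rejection conditional on the record. It has \textit{level} $\alpha$ if $\E[\varphi]\le\alpha$ under every auto-calibrated law, and it is \textit{exact of size} $\alpha$ if equality always holds. Rejecting when $W\le\alpha$ is the test $C(\alpha)$, by (\ref{inverse}). A measurable set of records is \textit{polar} if it has probability $0$ under every auto-calibrated law. Exactness places no restriction on a test on a polar set.

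Let $h_0=\alpha$ and, for $1\le i\le n$, let $h_i$ be a stage-$i$ function with values in $[0,1]$. We say that $h=(h_1,\ldots,h_n)$ is \textit{balanced} at a record if
\begin{equation}\label{balance}
\mu_ih_i=\mu_ih_{i-1}\qquad\text{for all } i\in\{1,\ldots,n\}.
\end{equation}
Every PIT rule gives a sequence that is balanced at all records, through
\begin{equation}\label{hedge}
K_1=\alpha,\qquad h_i=H_i(\cdot,K_i),\qquad K_{i+1}=R_i(K_i)=\mu_{i+1}h_i,
\end{equation}
and then $C(\alpha)=h_n(Y)$. The next lemma goes in the other direction; its proof is in the Appendix.

\begin{lemma}\label{embed}
For any $h$ as above, there is a PIT rule such that $C(\alpha)\in\{h_n(Y),1\}$ at every record at which $h$ is balanced.
\end{lemma}

\begin{theorem}\label{complete}
For a test $\varphi$, the following are equivalent:
\begin{enumerate}[label=(\roman*)]
\item $\varphi$ is exact of size $\alpha$;
\item there is a PIT rule such that $\varphi=C(\alpha)$ outside a polar set.
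\end{enumerate}
\end{theorem}

\begin{proof}
(ii) $\Rightarrow$ (i) follows from Theorem \ref{main}.

(i) $\Rightarrow$ (ii):\, We examine what $\varphi$ does when the observation is revealed early. Let
\[
h_i(x)=\varphi(\mu_1,\ldots,\mu_i,\delta_x,\ldots,\delta_x,x),
\]
so that $h_n(Y)=\varphi$. For any constant $\mu_1$, the record $(\mu_1,\delta_Y,\ldots,\delta_Y,Y)$ with $Y\sim\mu_1$ is auto-calibrated. Therefore $\mu_1h_1=\alpha$ identically.

Now take any auto-calibrated record, $i\in\{2,\ldots,n\}$ and $A\in\F_i$. Form a new record by replacing $\mu_j$ with $\delta_Y$ for all $j>i$, and also replacing $\mu_i$ with $\delta_Y$ on $A^c$. The new forecasts are the conditional distributions of $Y$ along the filtration
\[
\Psi_j=\F_j\ \ (j<i),\qquad \Psi_i=\{A'\in\F_{n+1}:A'\cap A\in\F_i\},\qquad \Psi_j=\F_{n+1}\ \ (j>i).
\]
So the new record is auto-calibrated, by Proposition \ref{equiv}, and
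\[
\E[\one_Ah_i(Y)+\one_{A^c}h_{i-1}(Y)]=\alpha.
\]
Subtracting the case $A=\emptyset$ gives $\E[\one_A(h_i(Y)-h_{i-1}(Y))]=0$ for all $A\in\F_i$. Since $\mu_i=\mathcal{L}(Y|\F_i)$, this says that $\mu_ih_i=\mu_ih_{i-1}$ almost surely.

Thus $h$ is balanced outside a polar set. The rule in Lemma \ref{embed} has $C(\alpha)\ge\varphi$ outside that set. Both tests have expectation $\alpha$ under every auto-calibrated law, so $\{C(\alpha)\ne\varphi\}$ is polar.
\end{proof}

From now on $\Prob$ is an arbitrary law for the record, playing the part of the alternative, and the \textit{power} of $\varphi$ is $\E[\varphi]$. A countable union of polar sets is polar, so there is a polar set $\Xi$ of greatest probability under $\Prob$. We may take $\Xi=\emptyset$ if $\Prob$ is absolutely continuous with respect to some auto-calibrated law. We write $\nu^+$ for the positive part of a signed measure $\nu$. The next proof uses convex duality, as is usual for composite Neyman--Pearson problems (see \cite{CK}).

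\begin{theorem}\label{NP}
The greatest power of an exact test of size $\alpha$ is
\begin{equation}\label{dual}
\Prob(\Xi)+\inf_L\ \E\Big[\alpha L_1+\sum_{i=1}^n\big(\E[L_{i+1}\mu_{i+1}|\F_i]-L_i\mu_i\big)^+(S)\Big],
\end{equation}
where $L_i$ ranges over bounded $\F_i$-measurable real variables for $i\le n$, and $L_{n+1}=\one_{\Xi^c}$. It is attained by $\max\{\one_\Xi,C(\alpha)\}$ for some PIT rule. The rule can be chosen so that this test takes only the values $0$ and $1$ on records with $\mu_n$ atomless.
\end{theorem}

\begin{proof}
Let $\beta$ be the supremum of $\E[\one_{\Xi^c}h_n(Y)]$ over sequences $h$ that are balanced $\Prob$-almost surely. Every polar set is $\Prob$-null outside $\Xi$. So, by Theorem \ref{complete} and (\ref{hedge}), no exact test has power above $\Prob(\Xi)+\beta$. Conversely, if $h$ attains $\beta$ then the rule in Lemma \ref{embed} gives an exact test $\max\{\one_\Xi,C(\alpha)\}$ with at least that power. We must show that $\beta$ is attained and equals the infimum in (\ref{dual}).

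Define a finite measure on $\Pm^i\times S$ by $\sigma_i(A)=\E[(\mu_i+\mu_{i+1})\one_A]$. The set
\[
\mathcal{H}=\prod_{i=1}^n\{h_i\in L^2(\sigma_i):0\le h_i\le1\}
\]
is convex and weakly compact. For $h\in\mathcal{H}$, let
\begin{align}
\Lambda(h,L)&=\E[\one_{\Xi^c}h_n(Y)]+\sum_{i=1}^n\E[L_i(\mu_ih_{i-1}-\mu_ih_i)]\label{lag1}\\
&=\alpha\E[L_1]+\sum_{i=1}^n\E\big[\big(\E[L_{i+1}\mu_{i+1}|\F_i]-L_i\mu_i\big)h_i\big].\label{lag2}
\end{align}
This is affine in each argument, weakly continuous in $h$, and continuous in $L$ for the supremum norm. The minimax theorem \cite{Sio} allows supremum and infimum to be exchanged for a separately continuous, separately affine function on a product of two convex sets, one of which is compact. Hence
\[
\max_h\inf_L\Lambda=\inf_L\max_h\Lambda,
\]
where the first maximum exists by upper semicontinuity.

By (\ref{lag1}), $\inf_L\Lambda$ equals $\E[\one_{\Xi^c}h_n(Y)]$ if $h$ is balanced almost surely, and $-\infty$ otherwise. So the left side is $\beta$, and $\beta$ is attained. In (\ref{lag2}), each term is maximised by taking $h_i$ to be the indicator of the set on which the signed measure has positive density. So the right side is the infimum in (\ref{dual}).

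The last assertion is proved in the Appendix.
\end{proof}

Thus randomisation is never needed for optimal power when the last forecast is atomless. For calculations, two simpler bounds are convenient. Write $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$ and define the \textit{total drift}
\[
D=\sum_{i=1}^n\|\bar\mu_i-\mu_i\|,
\]
which is almost surely $0$ precisely when the record is auto-calibrated.

\begin{corollary}\label{upper}
Suppose $\Prob(\Xi)=0$, and let $\varphi$ be exact of size $\alpha$.
\begin{enumerate}[label=(\roman*)]
\item The power of $\varphi$ is at most $\alpha+\E[D]$.
\item Let $\psi_i:[0,1]\to[0,1]$ be concave and non-decreasing, with $\bar\mu_ih\le\psi_i(\mu_ih)$ almost surely for every $[0,1]$-valued stage-$i$ function $h$. Then the power of $\varphi$ is at most $\psi_n\circ\cdots\circ\psi_1(\alpha)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Theorem \ref{complete}, we may assume $\varphi=K_{n+1}$ in (\ref{hedge}). We have $\mu_ih_i=K_i$ and $\E[K_{i+1}|\F_i]=\bar\mu_ih_i$. The latter is at most $K_i+\|\bar\mu_i-\mu_i\|$, which gives (i). In (ii) it is at most $\psi_i(K_i)$, so $\E[K_{i+1}]\le\psi_i(\E[K_i])$ by Jensen's inequality.
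\end{proof}

Power functions are composed in a similar way in the group privacy bound of Dong, Roth and Su \cite{DRS}.

\section{The power of chained and unchained values}\label{comparison}
In this section we show that a chained PIT value can detect a large total drift however thinly it is spread over the revisions, and that unchained values cannot.

We first convert a betting strategy with bounded stakes into an exact p-value. The rule that we use is modelled on the Farlie--Gumbel--Morgenstern copula.

\begin{proposition}\label{bet}
For $i\le n$, let $a_i$ be a stage-$i$ function with $|a_i|\le1$ and $\mu_ia_i=0$. Then $H_i(x,t)=t+t(1-t)a_i(x)$ is a PIT rule, and, whenever $0<U<1$,
\[
\frac{W}{1-W}\,M_n\le\frac{U}{1-U},\qquad\text{where } M_i=\prod_{l=1}^i(1+\mu_{l+1}a_l).
\]
\end{proposition}

\begin{proof}
The derivative of $H_i(x,\cdot)$ is $1+(1-2t)a_i(x)$, which is positive on $(0,1)$, and (\ref{rule}) is clear. With $\xi=\mu_{i+1}a_i$, the revision $R_i(t)=t+t(1-t)\xi$ is an increasing bijection of $(0,1)$, and
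\[
\frac{R_i(t)}{1-R_i(t)}=\frac{t}{1-t}\Big(1+\xi+\frac{t\xi^2}{1-t\xi}\Big)\ge\frac{t}{1-t}(1+\xi).
\]
Apply this $n$ times, starting at $t=W$ and ending at $C(W)=U$.
\end{proof}

Write $\KL(\nu,\nu')$ for the Kullback--Leibler divergence of $\nu$ from $\nu'$, and let
\[
\kappa=\sum_{i=1}^n\E[\KL(\bar\mu_i,\mu_i)],\qquad v=\sum_{i=1}^n\E\big[\|\mu_{i+1}-\mu_i\|^2\big].
\]

\begin{theorem}\label{power}
Let $\Prob$ be any law for the record.
\begin{enumerate}[label=(\roman*)]
\item For every PIT rule, every level-$\alpha$ test that uses only the unchained values $Z_1,\ldots,Z_n$ has power at most $\alpha+\sqrt{\kappa/2}$.
\item There is a PIT rule such that, for all $d>0$,
\[
\Prob(W\le\alpha)\ge\Prob(D\ge d)-\frac{(4+2\log(1/\alpha))\sqrt{1+v}}{d}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i):\, Let $\mathcal{G}_i$ be generated by $\F_i$ and $U_{\{1\}},\ldots,U_{\{i-1\}}$. By (\ref{basic}), the conditional law of $Z_i$ given $\mathcal{G}_i$ is the image of $\bar\mu_i$ under the kernel $H_i$. The image of $\mu_i$ is $\Unif$, so the data-processing inequality gives
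\[
\KL\big(\mathcal{L}(Z_i|\mathcal{G}_i),\Unif\big)\le\KL(\bar\mu_i,\mu_i).
\]
The values $Z_1,\ldots,Z_{i-1}$ are $\mathcal{G}_i$-measurable. By convexity and the chain rule, the divergence of $\mathcal{L}(Z_1,\ldots,Z_n)$ from the uniform law on $[0,1]^n$ is at most $\kappa$. The claim follows from Pinsker's inequality.

(ii):\, Let $f_i$ be the stage-$i$ indicator of the set on which $\bar\mu_i-\mu_i$ has positive density, and let $\xi_i=\mu_{i+1}f_i-\mu_if_i$. Then $\E[\xi_i|\F_i]=\|\bar\mu_i-\mu_i\|$ and $\sum_i\E[\xi_i^2]\le v$. Use Proposition \ref{bet} with $a_i=\lambda(f_i-\mu_if_i)$, where $\lambda=1/(2\sqrt{1+v})$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
\[
\log M_n\ge\lambda D-T,\qquad\text{where } T=\lambda\Big|\sum_i\big(\xi_i-\E[\xi_i|\F_i]\big)\Big|+\lambda^2\sum_i\xi_i^2.
\]
Martingale differences are orthogonal, so $\E[T]\le\lambda\sqrt v+\lambda^2v\le1$. If $W>\alpha$ then $\alpha M_n\le1/(1-U)$. If also $D\ge d$, it follows that
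\[
\lambda d\le T+\log\frac1{1-U}+\log\frac1\alpha.
\]
The right side is non-negative and has expectation at most $2+\log(1/\alpha)$. Markov's inequality completes the proof.
\end{proof}

Consider a sequence of alternatives along which $\kappa\to0$ and $D/\sqrt{1+v}\to\infty$ in probability. Every test of unchained values is then asymptotically powerless, even if its rule is designed for the alternative, while a chained test has power tending to $1$.

For instance, suppose that $v$ is bounded, that $|d\bar\mu_i/d\mu_i-1|\le\epsilon$, and that each $\|\bar\mu_i-\mu_i\|$ is at least a fixed multiple of $\epsilon$. Then $\kappa\le n\epsilon^2$ and $D$ is of order $n\epsilon$. Unchained values need $\epsilon$ to be at least of order $n^{-1/2}$, but a chained value succeeds once $n\epsilon\to\infty$. When $\Prob(\Xi)=0$, Corollary \ref{upper}(i) shows that no exact test succeeds if $n\epsilon\to0$.

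\begin{remark}
The rule in Theorem \ref{power}(ii) depends on the alternative. Countably many candidates $(a_i^j)_{i\le n}$ can be combined by the usual device of averaging capital (see \cite{RGVS}). Given positive weights $w_j$ with sum $1$, take
\[
a_i=\sum_jw_jM^j_{i-1}a_i^j\Big/\sum_jw_jM^j_{i-1},
\]
with $0/0=0$. Then $M_n=\sum_jw_jM_n^j$. So one exact p-value satisfies the bound of Proposition \ref{bet} for every $j$ at once, with $w_jM_n^j$ in place of $M_n$.
\end{remark}

\section{Examples}\label{examples}
Our first two examples are one-parameter families containing Examples 6.1 and 6.2 of \cite{WF}. The third shows a limitation shared by all exact tests. Parameters may depend on $n$, and limits are taken as $n\to\infty$.

Let $S=\mathbb{R}$. Write $q_i$ for the smallest median of $\mu_i$, so that $q_{n+1}=Y$, and let $\Delta_i=q_{i+1}-q_i$. Our scores are defined through these medians, so the resulting tests are exact for all auto-calibrated laws, Gaussian or not. The alternatives will have
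\[
\mu_i=N(q_i,k_i),\qquad k_i=n+1-i,\qquad q_1=0,\qquad(\Delta_1,\ldots,\Delta_n)\sim N(0,\Gamma).
\]
The case $\Gamma=I$ is an auto-calibrated law, $P_0$. If $\Gamma$ is non-singular then $\Prob\ll P_0$, and so $\Prob(\Xi)=0$.

Suppose the eigenvalues of $\Gamma$ are at least $1/9$ and are within $\epsilon$ of $1$. Let $Z$ be the vector of synthetic PIT values of \cite{WF}, that is, the unchained values for $g_i(x)=x$. We show in the Appendix that
\begin{equation}\label{gaussKL}
\KL\big(\mathcal{U}([0,1]^n),\mathcal{L}(Z)\big)\le8\epsilon^2,\qquad\KL(P_0,\Prob)\le5n\epsilon^2.
\end{equation}
The first bound does not involve $n$. By data processing, the power $\beta$ of any level-$\alpha$ test of $Z$ satisfies
\[
(1-\alpha)\log\frac1{1-\beta}\le8\epsilon^2+\log2,
\]
and by Pinsker's inequality $\beta\le\alpha+2\epsilon$. So tests of $Z$ are inconsistent when $\epsilon$ is bounded, and asymptotically powerless when $\epsilon\to0$.

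\begin{example}[Smoothing]\label{smooth}
Let $\eta_1,\ldots,\eta_n$ be i.i.d.\ $N(0,1)$, let $Y=\eta_1+\ldots+\eta_n$, and let
\[
q_{i+1}=\rho q_i+(1-\rho)(\eta_1+\ldots+\eta_i)\qquad\text{for } i<n,
\]
where $0<\rho\le\frac12$. Example 6.1 of \cite{WF} has $\rho=\frac12$.

Put $X_0=0$ and $X_i=\eta_1+\ldots+\eta_i-q_i$. Then $X_i=\rho X_{i-1}+\eta_i$. Also $\Delta_i=(1-\rho)X_i$ for $i<n$, and $\Delta_n=X_n$. The linear map from $X$ to $\eta$ is within $\rho$ of the identity in operator norm, so the eigenvalues of $\Gamma$ lie between $(1-\rho)^2/(1+\rho)^2$ and $(1-\rho)^{-2}$. Thus (\ref{gaussKL}) applies with $\epsilon=O(\rho)$. No test of $Z$ is consistent, even for $\rho=\frac12$. By the second bound in (\ref{gaussKL}), no level-$\alpha$ test of any kind has limiting power above $\alpha$ if $\rho\sqrt n\to0$.

Now use the scores $g_i(x)=-s_ix$, where $s_i=-1$ if $i>1$ and $\Delta_{i-1}<0$, and $s_i=1$ otherwise. With $\Phi$ the standard Normal distribution function, we find that
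\[
\sqrt{k_i}\,\Phi^{-1}(R_i^{-1}(u))=\sqrt{k_{i+1}}\,\Phi^{-1}(u)-s_i\Delta_i
\]
for $0<u<1$ and $i\le n$, where $k_{n+1}=0$. These relations telescope to give
\[
W=\Phi\Big(-\frac1{\sqrt n}\sum_{i=1}^ns_i\Delta_i\Big).
\]
Since $s_iX_{i-1}=|X_{i-1}|$,
\[
\sum_{i=1}^ns_i\Delta_i=(1-\rho)\sum_{i=1}^ns_i\eta_i+\rho(1-\rho)\sum_{i<n}|X_i|+\rho s_nX_n.
\]
The variables $s_i\eta_i$ are i.i.d.\ $N(0,1)$, and $X_n$ has variance at most $4/3$. By the triangle inequality, $\sum_{i<n}|X_i|$ lies between $(1+\rho)^{-1}$ and $(1-\rho)^{-1}$ times $\sum_{i<n}|\eta_i|$. The law of large numbers now gives
\[
\Prob(W\le\alpha)\to\Phi\big(\Phi^{-1}(\alpha)+c\sqrt{2/\pi}\big)\qquad\text{if }\rho\sqrt n\to c\in[0,\infty].
\]
So this non-randomised test attains the optimal rate $n^{-1/2}$. For $\rho=\frac12$, its p-value is exponentially small in $n$ with probability tending to $1$.
\end{example}

\begin{example}[Overstated uncertainty]\label{under}
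Let $\Gamma=\theta I$ with $\frac14\le\theta<1$. After halving the observation, Example 6.2 of \cite{WF} is the case $\theta=\frac14$. By (\ref{gaussKL}), tests of $Z$ are again inconsistent, and are asymptotically powerless if $\theta\to1$. We have $\bar\mu_i=N(q_i,p_i^2k_i)$, where $p_i^2=1-(1-\theta)/k_i$. The product $p=p_1\cdots p_n$ satisfies
\[
\log p=-\tfrac12(1-\theta)\log n+O(1-\theta).
\]

\textit{A bound for all tests.} Comparing densities shows that $p_i\bar\mu_i\le\mu_i$. Generate a record from $\mu_1$ as follows. At step $i$, with probability $p_i$, draw $\mu_{i+1}$ as under $\Prob$. Otherwise draw $Y$ from $(\mu_i-p_i\bar\mu_i)/(1-p_i)$, let all later forecasts be $\delta_Y$, and stop. This gives a martingale, so its law $P$ is auto-calibrated, and $P\ge p\,\Prob$. Hence every level-$\alpha$ test has power at most $\alpha/p$, and every valid p-value $W'$ has $\Prob(W'\le tp)\le t$ for all $t>0$.

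\textit{A bound for exact tests.} Let $G(r)=2\Phi(r)-1$ for $r\ge0$. The most powerful tests of $\mu_i$ against $\bar\mu_i$ reject on intervals centred at $q_i$. So Corollary \ref{upper}(ii) applies with $\psi_i(t)=G(G^{-1}(t)/p_i)$, and every exact test of size $\alpha$ has power at most
\begin{equation}\label{envelope}
G\big(G^{-1}(\alpha)/p\big).
\end{equation}

\textit{A chained test.} Use the scores $g_i(x)=|x-q_i|$, and define $r_i$ by $G(r_i)=W_{\{i,\ldots,n\}}$. Then $r_n=|\Delta_n|$ and $G(r_i)=R_i^{-1}(G(r_{i+1}))$. For $i<n$, writing $a=\Delta_i/\sqrt{k_{i+1}}$ and $G_a(r)=\Phi(r-a)-\Phi(-r-a)$, we have
\[
R_i(G(r))=G_a\big(r\sqrt{k_i/k_{i+1}}\big).
\]
We prove in the Appendix that
\begin{equation}\label{shift}
G_a(re^{a^2/2})\ge G(r)\qquad\text{for all } a\in\mathbb{R}\text{ and } r\ge0.
\end{equation}
By (\ref{galois}), therefore, $r_i\le r_{i+1}\sqrt{k_{i+1}/k_i}\,\exp(\Delta_i^2/(2k_{i+1}))$. For $1\le m\le n$ and $j=n+1-m$, iteration gives
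\[
r_1\le r_j\sqrt{\frac mn}\,\exp\Big(\sum_{i<j}\frac{\Delta_i^2}{2k_{i+1}}\Big).
\]
Here $k_{i+1}$ runs over $m,\ldots,n-1$, so the sum has mean $\frac\theta2\log(n/m)+O(1/m)$ and variance $O(1/m)$. Thus
\begin{equation}\label{radius}
r_1\le r_j\,(m/n)^{(1-\theta)/2}\exp\big(O_\Prob(m^{-1/2})\big).
\end{equation}

Taking $m=1$ and using $G(r)\le r$ shows that $W=O_\Prob(p)$, which is the smallest order possible for a valid p-value. For $\theta=\frac14$ this order is $n^{-3/8}$. The test is consistent whenever $(1-\theta)\log n\to\infty$, and no level-$\alpha$ test has limiting power above $\alpha$ if $(1-\theta)\log n\to0$.

Finally, suppose $(1-\theta)\log n\to c\in(0,\infty)$ and take $m=\lceil\log n\rceil$. The value $G(r_j)$ is a function of the last $m$ increments, and it is uniform under $P_0$ by Theorem \ref{main}. The divergence between the laws of those increments under $P_0$ and $\Prob$ is $O(m(1-\theta)^2)$, which tends to $0$. So $G(r_j)$ is asymptotically uniform under $\Prob$. Also $(m/n)^{(1-\theta)/2}$ and $p$ both tend to $e^{-c/2}$. Combining (\ref{radius}) with (\ref{envelope}),
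\[
\Prob(W\le\alpha)\to G\big(e^{c/2}G^{-1}(\alpha)\big).
\]
This one non-randomised p-value is therefore asymptotically most powerful among exact tests, simultaneously for all $c$ and all $\alpha$.
\end{example}

\begin{remark}
One exact test can attain both rates. Let $j=\lceil n/2\rceil$. Use the scores of Example \ref{smooth} on $B=\{1,\ldots,j\}$ and those of Example \ref{under} on its complement $B'$, and reject when $\min\{W_B,W_{B'}\}\le1-\sqrt{1-\alpha}$. The size is exactly $\alpha$, by Theorem \ref{main}. In Example \ref{smooth},
\[
\Phi^{-1}(W_B)=n^{-1/2}\Big(\sqrt{n-j}\,\Phi^{-1}(U_B)-\sum_{i\le j}s_i\Delta_i\Big),
\]
which tends to $-\infty$ in probability if $\rho\sqrt n\to\infty$. In Example \ref{under}, $W_{B'}$ has the distribution of $W$ for a sequence of length $n-j$.
\end{remark}

\begin{example}[Understated uncertainty]\label{over}
Let $\Gamma=\theta I$ with $1<\theta\le2$, and define $p_i$ and $p$ as before. Corollary \ref{upper}(ii) now applies with $\psi_i(t)=1-G(G^{-1}(1-t)/p_i)$. Every exact test has power at most $1-G(G^{-1}(1-\alpha)/p)$, which tends to $\alpha$ if $(\theta-1)\log n\to0$.

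A conservative test can do much better here. Let $\lambda^2=(\theta-1)/\theta^2$. Let $e_i(x)$ be $\cosh(\lambda(x-q_i))$ divided by its $\mu_i$-integral, with $e_i=1$ if that integral is infinite. Under auto-calibration $\prod_i\mu_{i+1}e_i$ has expectation $1$, so rejecting when it exceeds $1/\alpha$ has level $\alpha$. Under $\Prob$ its factors are the independent variables $e^{-\lambda^2/2}\cosh(\lambda\Delta_i)$. Since $u^2/2-u^4/12\le\log\cosh u\le u^2/2$, the logarithm of each factor has mean at least $(\theta-1)^2/(4\theta^2)$ and variance at most $3(\theta-1)^2/(4\theta^2)$. By Chebyshev's inequality, this test is consistent whenever $(\theta-1)\sqrt n\to\infty$.
\end{example}

\section{Discussion}\label{discussion}
We have extended the synthetic PIT values of \cite{WF} to a family that accounts for every exact test of auto-calibration. The improvement in power has a simple explanation. A draw from $\mu_{i+1}$ contains all the uncertainty that remains about $Y$, and in a long sequence this is much larger than a single revision. Unchained values incur that noise $n$ times. A chained value incurs it once, and can take it from the observation itself.

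Different rules serve different purposes. The rule $H^*$ responds to every departure from auto-calibration, but it is necessarily randomised and we make no claim about its efficiency. The optimal rule of Theorem \ref{NP} depends on the alternative and on $\alpha$. The score rules of section \ref{examples} are simple and have no tuning parameters, but each is directed at one kind of fault. In Example \ref{smooth} we have established the optimal rate, and not the optimal constant.

Example \ref{over} shows that exactness itself can be costly. By Theorem \ref{complete}, this cost cannot be removed by any further variation on the PIT that keeps its null distribution fixed. When forecasts are suspected of moving too much, a conservative betting test may be the better choice.

The proof that chained values are i.i.d.\ uniform uses only the identity $\E[R_i(K)|\F_i]=K$ for $\F_i$-measurable $K$. It therefore applies in any larger filtration $(\Psi_i)$ with $\mu_i=\mathcal{L}(Y|\Psi_i)$, and the rule may then use the additional information. The identity is also preserved by averaging. If forecasts of several observations are conditional distributions along one filtration, the revisions issued on each date can be averaged and the averages chained. The resulting test is exact whatever the dependence between the observations.

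\appendix
\section*{Appendix: Additional proofs}

\begin{proof}[Proof of Lemma \ref{embed}]
Let $u_i=\mu_ih_i$. If $u_i=1$, put $H_i(x,t)=t$. Otherwise put
\[
H_i(x,t)=\begin{cases}
h_i(x)\,t/u_i & t<u_i,\\
h_i(x)+(1-h_i(x))(t-u_i)/(1-u_i) & t\ge u_i.
\end{cases}
\]
This is a distribution function in $t$ and it satisfies (\ref{rule}), so we have a PIT rule. If $u_i<1$ then $R_i(u_i)=\mu_{i+1}h_i$.

At a record where $h$ is balanced, $u_1=\alpha$ and $\mu_{i+1}h_i=u_{i+1}$ for $i<n$. So the successive images of $\alpha$ under the revisions are $u_2,\ldots,u_n,h_n(Y)$, unless some $u_i$ equals $1$. In that case all later images equal $1$.
\end{proof}

\begin{proof}[Proof of the last assertion of Theorem \ref{NP}]
Let $h$ attain $\beta$, and let $\nu=\E[\one_{\Xi^c}\delta_Y|\F_n]$, taken as a finite kernel on all of $\Pm^n$. Then $\beta=\E[\nu h_n]$. Where $\mu_n$ is atomless, we shall replace $h_n$ by an indicator $\one_A$ with $\mu_n(A)=\mu_nh_n$ and $\nu(A)\ge\nu h_n$. The new sequence is still balanced almost surely and still optimal, and Lemma \ref{embed} then gives the required rule. (On the $\Prob$-null set where balance fails, we first replace $h_i$ by the constant $\mu_ih_{i-1}$ at each stage in turn at which (\ref{balance}) fails, so that $h$ is balanced at every record.)

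Let $u=\mu_nh_n$, let $\ell=d\nu/d(\mu_n+\nu)$, with values in $[0,1]$, and let $\iota:S\to[0,1]$ be a measurable injection. Let $c$ be the largest number in $[0,1]$ with $\mu_n(\ell\ge c)\ge u$, so that $\mu_n(\ell>c)\le u$. For $b\in[0,1]$, put
\[
A_b=\{\ell>c\}\cup\{\ell=c,\ \iota\le b\}.
\]
Since $\mu_n$ is atomless, $\mu_n(A_b)$ increases continuously from $\mu_n(\ell>c)$ to $\mu_n(\ell\ge c)$. Let $A=A_b$ for the largest $b$ with $\mu_n(A_b)\le u$; then $\mu_n(A)=u$. Both $c$ and $b$ can be written as suprema over rationals, so $\one_A$ is a stage-$n$ function.

We have $(\one_A-h_n)(\ell-c)\ge0$ everywhere. Integrating against $\mu_n+\nu$ gives $(1-c)(\nu(A)-\nu h_n)\ge0$, which suffices if $c<1$. If $c=1$ then $u\le\mu_n(\ell=1)=0$ and $A=\{\ell=1\}$. In that case $h_n=0$ $\mu_n$-almost everywhere, and $\nu\ll\mu_n$ on $A^c$, so again $\nu h_n\le\nu(A)$.
\end{proof}

\begin{proof}[Proof of the bounds (\ref{gaussKL})]
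If a covariance matrix $\Sigma$ has eigenvalues $\gamma_l\ge1/9$ then, using $\log\gamma\le\gamma-1$,
\[
\KL\big(N(0,I),N(0,\Sigma)\big)=\frac12\sum_l\Big(\frac1{\gamma_l}-1+\log\gamma_l\Big)\le\frac12\sum_l\frac{(\gamma_l-1)^2}{\gamma_l}\le\frac92\sum_{i,j}(\Sigma-I)_{ij}^2.
\]
Each row of $\Gamma-I$ has Euclidean norm at most $\epsilon$, so taking $\Sigma=\Gamma$ gives the second bound.

For the first, we can write $\Phi^{-1}(Z_i)=(\Delta_i+\sqrt{k_i-1}\,\zeta_i)/\sqrt{k_i}$, where the $\zeta_i$ are i.i.d.\ $N(0,1)$ and independent of the record. This is a centred Gaussian vector with covariance $\Sigma=I+J(\Gamma-I)J$, where $J$ is diagonal with entries $k_i^{-1/2}\le1$. The eigenvalues of $\Sigma$ are therefore at least $1/9$. Since $1/(k_ik_j)\le(k_i^{-2}+k_j^{-2})/2$,
\[
\sum_{i,j}(\Sigma-I)_{ij}^2\le\sum_ik_i^{-2}\sum_j(\Gamma-I)_{ij}^2\le\frac{\pi^2}6\epsilon^2,
\]
and $\frac92\cdot\frac{\pi^2}6<8$.
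\end{proof}

\begin{proof}[Proof of inequality (\ref{shift})]
Let $b=e^{a^2/2}$. The distribution function $r\mapsto G_a(br)$ on $[0,\infty)$ has density $2\Phi'(br)\cosh(abr)$. The logarithm of the ratio of this density to $G'(r)=2\Phi'(r)$ is
\[
\log\cosh(abr)-(b^2-1)r^2/2.
\]
This vanishes at $r=0$, and it is concave as a function of $r^2$ because $\tanh(u)/u$ decreases on $(0,\infty)$. So the difference of the two densities changes sign at most once, from positive to negative. Its integral over $[0,\infty)$ is $0$, and hence its integral over every interval $[0,r]$ is non-negative.
\end{proof}

\end{document}
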